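# Limits of local evaluation for parameter counts in pseudo-independent Markov networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the number of free parameters of a decomposable Markov network over $n$ binary variables. The variables are divided into blocks, and any two from different blocks are independent. If clusters have at most $k$ variables, the standard count overestimates this number by a factor of at most $2^{k-1}$. Xiang and Lee (2006) expected that tighter counts could still be evaluated from the *crux* of each search step. We prove that every upper bound so evaluated has worst-case factor at least $(1-o(1))2^{k-1}$ as $k$ grows. For large $n$, a factor of $2^{k-4}$ remains for every upper bound that is a sum of terms over at most $c_kn^{1/4}$ variables each. We then give an upper bound, computable in $O(kn\log n)$ operations, with factor at most $60$ on $(k-1)$-trees and at most $20\cdot2^{k/2}$ on all chordal graphs. If the blocks are replaced by an arbitrary list of independent pairs, achieving factor $2^{k-3}$ is NP-hard for every fixed $k\ge3$.

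**Keywords** Decomposable Markov networks · Pseudo-independence · Model dimension · Local computation · Lower bounds

## 1. Introduction

We consider the complexity penalty used to learn a decomposable Markov network (DMN) in a pseudo-independent (PI) domain. In such a domain, variables may be independent in pairs and yet collectively dependent. A DMN represents the dependence by joining the variables, and its probability tables then have more entries than there are free parameters. Description length should charge only for the free parameters, that is, for the dimension of the model.

Xiang and Lee (2006) charge the standard count, which ignores marginal independence. They prove that its change after adding links is determined by the union of the new clusters, called the *crux*. They close by anticipating that PI structure will give tighter upper bounds, and that crux will remain sufficient for evaluating them.

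We determine how much can be gained in this way. Throughout, variables are binary and clusters have at most $k$ variables. The *factor* of an upper bound is its worst-case ratio to the dimension. We first describe PI structure by a partition into blocks, with pairwise independence between blocks.

1. **Crux permits no asymptotic gain.** For $k\ge6$, every upper bound evaluated from crux has factor at least $2^{k-1}-\sqrt{k2^k}-k$. The standard count already has factor at most $2^{k-1}$. With $q\ge2k$ blocks, the best factor is $\Theta(\min\{q,2^k\})$, and the standard count attains this order too.
2. **Larger terms do not remove the exponential loss.** For fixed $k\ge5$ and large $n$, an upper bound that sums terms over at most $c_kn^{1/4}$ variables each has factor at least $2^{k-4}$.
3. **The loss can be avoided by other means.** An explicit upper bound, computable in $O(kn\log n)$ operations, has factor at most $60$ on $(k-1)$-trees. Both lower bounds above hold on these same graphs. On arbitrary chordal graphs its factor is at most $20\cdot2^{k/2}$.
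4. **The partition is essential.** For an arbitrary list of independent pairs, factor $2^{k-3}$ is NP-hard to achieve, even on $(k-1)$-trees, for every fixed $k\ge3$.

Section 2 fixes terminology, and Section 3 gives a four-variable example in which crux fails. Section 4 bounds the dimension through *families* of variables, and Section 5 derives the new count. Section 6 proves the two lower bounds for local evaluation. Section 7 treats arbitrary lists, and Section 8 discusses earlier work.

## 2. Background

### 2.1. Chordal graphs and families

Let $G$ be a chordal graph on a set $V$ of $n$ variables. A *cluster* is a maximal complete set. Fix a *perfect ordering*, in which the set $pa(v)$ of earlier neighbors of each variable $v$ is complete. The members of $pa(v)$ are the *parents* of $v$.

If $v$ has parents, we call the last one its *head*. Joining each variable to its head gives a rooted forest. Depth, ancestors and descendants refer to this forest, and a variable is its own descendant. The *family* of $p$ is the set of variables with head $p$, and its members are *siblings*. Write $n_p$ for its size, so that $\sum_pn_p\le n$. Put
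$$K_p=\{p\}\cup pa(p),\qquad D_p=2^{|K_p|}-1,\qquad \delta_v=2^{|pa(v)|}-1 .$$

If $v$ has head $p$, then $pa(v)\subseteq K_p$, because $pa(v)$ is complete. By induction, every parent is an ancestor. The *gap* of the ordering is the largest value of $|K_p|-|pa(v)|$ over variables $v$ and their heads $p$. It is $0$ if $G$ has no links.

A *$w$-tree* is a graph with a perfect ordering in which the $i$th variable has $\min\{i-1,w\}$ parents. We always use such an ordering for it. Its gap is at most $1$, and its clusters have at most $w+1$ variables. A *book* is a $w$-tree whose first $w$ variables, the *hub*, are the parents of all the others, the *leaves*.

### 2.2. Models and their dimension

Each variable $v$ has a value $x_v\in\{-1,1\}$, and all distributions are strictly positive. A distribution factorizes over $G$ if it equals $\prod_vP(x_v\mid x_{pa(v)})$.

For $S\subseteq V$, let $L(S)$ be the space of functions of $x_S$ with mean zero. It has dimension $2^{|S|}-1$ and inner product $\langle f,g\rangle=E[fg]$. Write
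$$E[x_v\mid x_{pa(v)}]=m_v+f_v,\qquad f_v\in L(pa(v)).$$
Given the law of the parents, the table of $v$ is equivalent to the pair $(m_v,f_v)$, subject only to the open condition $|m_v+f_v|<1$. Conditioning on all non-descendants of $v$ gives the same expectation. Hence
$$\operatorname{Cov}(x_u,x_v)=\begin{cases}E[x_uf_v]&\text{if $u$ is not a descendant of $v$},\\ \langle f_u,f_v\rangle&\text{if $u$ and $v$ are siblings}.\end{cases}\tag{1}$$
Two binary variables are independent exactly when their covariance is zero.

**Definition 1.** Let $\pi$ be a partition of $V$ into *blocks*. The *model* of $(G,\pi)$ consists of the distributions that factorize over $G$ and make any two variables from different blocks independent. Its dimension as a semialgebraic set is $d=d(G,\pi)$.

These are the marginal independence constraints of partial and embedded PI models (Hu & Xiang, 1997). As with the standard count, the model includes distributions that satisfy further independences. It contains all product distributions, so $d\ge n$. Adding links cannot decrease $d$.

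We use two standard facts about semialgebraic sets (van den Dries, 1998, Chapter 4). First, the dimension of a finite union is the largest dimension of its members. Second, if $Y$ maps semialgebraically onto $X$ and all fibers have dimension at most $e$, then $\dim Y\le\dim X+e$. The same holds with both inequalities reversed. Parameters can therefore be counted by choosing them in stages.

### 2.3. Counts and local evaluation

For binary variables, the standard count of Xiang and Lee (2006, Corollary 10) is
$$N(G)=n+\sum_v\delta_v\le2^{k-1}n\le2^{k-1}d .\tag{2}$$
When a single link is added to $G$ and the result $G'$ is chordal, the crux $R$ is the unique cluster of $G'$ containing that link.

**Definition 2.** A *count* is a function $F(G,\pi)\ge d(G,\pi)$, defined for chordal graphs with clusters of at most $k$ variables. Its *factor* is the supremum of $F/d$.

1. $F$ is *crux-local* if it equals $n$ on graphs without links, and each single-link increment $F(G',\pi)-F(G,\pi)$ is determined, up to renaming variables, by the restrictions of $G$, $G'$ and $\pi$ to $R$.
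2. For given $V$ and $\pi$, $F$ has *order $r$* if $F(G,\pi)=\sum_{A\subseteq V,\,|A|\le r}\varphi_A(G[A])$ for arbitrary real functions $\varphi_A$ of the induced subgraphs.

The standard count is the number of nonempty complete sets. It is crux-local and has order $k$. The same is true of the tighter count that subtracts one for each link between blocks. That count is valid because the conditions $E[x_uf_v]=0$ are linearly independent for distinct parents $u$ of $v$.

## 3. Limitation of crux in a small domain

Let $V=\{a,b,u,v\}$, with each variable in its own block. Let $G_1$ have links $ab,au,av$, and let $G_2$ also have $bu$. Add the link $bv$ to either graph. In both cases the crux is $\{a,b,v\}$, with the same links inside it.

Let $z_a,z_b$ be $x_a,x_b$ standardized to mean zero and variance one. By (1), a variable $y$ with one parent has $f_y=0$. A variable $y$ with parents $a,b$ has $f_y=s_yz_az_b$ for a scalar $s_y$. Adding $bv$ to $G_1$ therefore raises $d$ from $4$ to $5$.

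The graph $G_2$ already has $d=5$. After adding $bv$, independence of $u$ and $v$ requires $s_us_v=0$, so $d$ stays at $5$.

The two increments differ because $u$ and $v$ compete for the same direction in $L(\{a,b\})$, and $u$ lies outside the crux. We show next that competition among siblings governs the dimension in general.

## 4. Families and their properties

In this section we bound the contribution of each family. Proposition 4 gives an upper bound. Lemma 5 constructs distributions in which many families contribute at once, and Lemma 6 applies that construction in two ways.

**Definition 3.** For a nonempty family with head $p$, let $c_p(B,j)$ be the number of its members $v$ in block $B$ with $\delta_v\ge j$. Define

- $\alpha_p$ as the sum of the $D_p$ largest values $\delta_v$ in the family, or of all of them if there are fewer;
- $\beta_p$ as the sum of the $D_p$ largest numbers $c_p(B,j)$, over all blocks $B$ and integers $j\ge1$.

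Since $c_p(B,j)$ is nonincreasing in $j$,
$$\beta_p=\max\Big\{\sum_B\sum_{v\in B}\min\{u_B,\delta_v\}\ :\ \sum_Bu_B\le D_p\Big\}.\tag{3}$$
Here $v$ ranges over the family and the $u_B$ are nonnegative integers.

**Proposition 4.** *Fix a law for $K_p$. Consider the tuples $(f_v)$, indexed by the family of $p$, with $f_v\in L(pa(v))$ and with vectors from different blocks orthogonal. They form a set of dimension at most $\alpha_p+\beta_p$.*

**Proof:** Let $W_B$ be the span of the vectors from block $B$, and let $u_B=\dim W_B$. These spaces are mutually orthogonal in $L(K_p)$, so $\sum_Bu_B\le D_p$.

Select a basis of each $W_B$ from among its vectors $f_v$. There are finitely many possible selections of indices, so we may fix one. At most $D_p$ vectors are selected, and they range over a set of dimension at most $\alpha_p$.

Given the selected vectors, each remaining $f_v$ with $v\in B$ lies in $W_B\cap L(pa(v))$. This space has dimension at most $\min\{u_B,\delta_v\}$. Now apply (3). □

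The next lemma says that each variable can use about half of its table without interfering with anything but its siblings.

**Lemma 5.** *Let $\mathcal P$ be a set of variables, none of which is the head of another. For $p\in\mathcal P$, let $A_p$ be a subset of its family, and let $e_p$ be the number of pairs in $A_p$ that lie in different blocks. Then*
$$d\ge n+\sum_{p\in\mathcal P}\gamma(A_p),\qquad\text{where}\quad \gamma(A_p)=\sum_{v\in A_p}\frac{\delta_v-1}{2}-e_p .$$

**Proof:** Call the members of the sets $A_p$ *active*. No member of $\mathcal P$ is active. We choose the tables in the perfect ordering, leaving every mean $m_v$ free. For inactive $v$, put $f_v=0$, so that $v$ is independent of its non-descendants. For $v\in A_p$, put
$$f_v=(x_p-m_p)\,g_v,\qquad g_v\in L(pa(v)\setminus\{p\}).$$
The space for $g_v$ has dimension $(\delta_v-1)/2$. We require $g_v$ to be small, and orthogonal to $g_u$ for every earlier $u\in A_p$ from another block. Each requirement of orthogonality is one homogeneous linear equation in $g_v$. The resulting set of distributions therefore has at least the stated dimension.

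It remains to check independence. Let $u$ and $v$ lie in different blocks, with $u$ no deeper than $v$. If $v$ is inactive, their covariance is zero by (1). Otherwise let $v\in A_p$. The variable $p$ is independent of its non-descendants, which include the arguments of $g_v$. There are three cases.

- If $u$ is not a descendant of $p$, the covariance is $E[x_p-m_p]\,E[x_ug_v]=0$.
- If $u=p$, it is $\operatorname{Var}(x_p)\,E[g_v]=0$.
- Otherwise $u$ is a sibling of $v$, by the assumption on depth. The covariance is zero if $u$ is inactive. If $u$ is active, it is $\operatorname{Var}(x_p)\langle g_u,g_v\rangle=0$. □

We attach two more quantities to each nonempty family. Let $b_p$ be the largest sum of $\delta_v$ over its members in one block. List the family's values as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$. Let $y_p$ be the largest $i$ with $\delta_{(i)}\ge i$, and put $a_p=\delta_{(1)}+\dots+\delta_{(y_p)}$. Sums over $p$ below run over the nonempty families.

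**Lemma 6.** *We have $\sum_pb_p\le4d-3n$ and $\sum_pa_p\le16d-14n$.*

**Proof:** Choose a subset $A_p$ of every family. Apply Lemma 5 once to the heads of even depth and once to those of odd depth. Averaging gives
$$d\ge n+\tfrac12\sum_p\gamma(A_p).\tag{4}$$

First let $A_p$ consist of the members in a block attaining $b_p$. Then $e_p=0$ and $\gamma(A_p)\ge(b_p-n_p)/2$. Substituting in (4) proves the first inequality.

Next let $A_p$ consist of $z=\lceil y_p/2\rceil$ members with the largest values $\delta_v$, and let $s$ be the sum of those values. Then $s\ge a_p/2$. Also $s\ge zy_p\ge z(2z-1)$, so $z^2\le(s+z)/2$. Hence
$$\gamma(A_p)\ge\frac{s-z}{2}-\frac{z(z-1)}2=\frac{s-z^2}{2}\ge\frac{s-z}{4}\ge\frac{a_p}{8}-\frac{n_p}{4}.$$
Substituting in (4) proves the second inequality. □

## 5. Approximating the dimension

### 5.1. The family count

Define the *family count*
$$U(G,\pi)=n+\sum_p\min\Big\{\alpha_p+\beta_p,\ \sum_{v\text{ with head }p}\delta_v\Big\}.\tag{5}$$

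**Theorem 7.** *Let $G$ have clusters of at most $k$ variables, and let its ordering have gap $t$. For every partition $\pi$, we have $d\le U\le N$ and*
$$U\le20\,\min\{2^{k/2},\,2^{t+1}-1\}\;d .$$
*In particular, $U\le60\,d$ on $(k-1)$-trees.*

**Proof:** The bound $U\le N$ is immediate. To prove $d\le U$, choose the tables of the roots first. Then choose the tables of each family, in the order of the heads. When the family of $p$ is reached, the law of $K_p$ is already fixed. The family's means contribute $n_p$ dimensions. By (1) and Proposition 4, its vectors contribute at most the corresponding term of (5).

For the approximation bound, fix a family and a threshold $\theta>0$. Call a member *small* if $\delta_v<\theta$, and let $\sigma$ be the number of small members. Put $\lambda=\max\{1,D_p/\theta\}$. We claim that
$$\alpha_p+\beta_p\le2\theta\sigma+\lambda(a_p+b_p).\tag{6}$$

Small members contribute at most $\theta\sigma$ to the sum in (3). Any other member of block $B$ contributes at most $u_B\le u_B\delta_v/\theta$. Together these other members contribute at most $\sum_Bu_Bb_p/\theta\le\lambda b_p$.

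Small members also contribute at most $\theta\sigma$ to $\alpha_p$. The remaining terms of $\alpha_p$ are $\delta_{(1)},\dots,\delta_{(m)}$ for some $m\le D_p$. If $m\le y_p$, their sum is at most $a_p$. If $m>y_p$, then $\theta\le\delta_{(y_p+1)}\le y_p$. Their sum is then at most $(m/y_p)\,a_p\le\lambda a_p$. This proves (6).

Take $\theta=2^{k/2}$ in every family, so that $\lambda\le2^{k/2}$. By (6) and Lemma 6,
$$U\le n+2^{k/2}(2n+20d-17n)\le20\cdot2^{k/2}d .$$

Alternatively, let $\theta$ be the least value $\delta_v$ in the family. Write $\theta=2^s-1$ with $s\ge1$. Then $\sigma=0$ and
$$\lambda\le\frac{2^{s+t}-1}{2^s-1}\le2^{t+1}-1 .$$
Hence $U\le n+(2^{t+1}-1)(20d-17n)\le20(2^{t+1}-1)d$. □

Lemma 6 also bounds the error of the standard count when there are few blocks.

**Corollary 8.** *If $\pi$ has at most $q$ blocks, then $N\le\min\{2^{k-1},4q\}\,d$.*

**Proof:** Use (2), together with $N\le n+q\sum_pb_p\le4qd$. □

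### 5.2. Method and example

**Algorithm 1.** *GetFamilyCount*
Input: A chordal graph with a perfect ordering, and a partition.

```
group the variables by head, and each family by block;
total := n;
for each nonempty family, with head p, do
    sort its values delta_v and compute alpha_p;
    list the values c_p(B, j), with multiplicities;
    sort this list and compute beta_p;
    add the term of p in Eq. (5) to total;
return total;
```

For fixed $p$ and $B$, the function $c_p(B,j)$ takes fewer than $k$ nonzero values. The algorithm therefore needs $O(kn\log n)$ arithmetic operations.

If an added link keeps the ordering perfect, at most three terms of (5) change. They are the terms of its later endpoint and of that endpoint's old and new heads. Evaluating them requires the siblings, which crux omits.

For example, take a book with $5$ hub variables and $10{,}000$ leaves, each variable in its own block. The family of leaves has $D_p=31$, $\alpha_p=961$ and $\beta_p=31$. Thus $N=320{,}031$, whereas $10{,}005\le d\le U=11{,}023$.

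## 6. Lower bounds for local evaluation

Theorem 9 shows that crux cannot distinguish many small books from one large book. Corollary 10 concludes that the standard count is asymptotically optimal among crux-local counts. Theorem 11 extends the exponential loss to counts of high order.

### 6.1. Crux-local counts

Put $\rho_k=2^{k-1}-\sqrt{k2^k}-k$.

**Theorem 9.** *Let $k\ge6$ and $q\ge k$, and let $F$ be a crux-local count. For all sufficiently large $n$, there are a book with clusters of size $k$ and a partition into $q$ blocks for which*
$$\frac Fd\ \ge\ \frac{\rho_k}{1+2^{k-1}/(q-k+1)} .$$

**Proof:** Put $w=k-1$. Call a $w$-tree with a partition *rainbow* if no cluster contains two variables from one block.

We first show that $F$ has the same value on all rainbow $w$-trees with $n$ variables. Build such a graph in its perfect ordering, joining each variable to its parents one link at a time. Every intermediate graph is chordal. When a variable receives its $i$th link, the crux consists of that variable and its $i$ neighbors. These lie in different blocks, and the new link is the only one previously missing among them. The increment thus depends only on $i$. All $w$-trees on $n$ variables have the same sequence of parent-set sizes, which proves the assertion.

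We next construct a rainbow $w$-tree of large dimension. Put every variable in its own block. Consider a book with $m=\lceil\sqrt{2w2^w}\,\rceil$ leaves, and make its hub variables mutually independent. Products of two or more standardized hub variables span a space of dimension $2^w-w-1$. This space is orthogonal to the constants and to each hub variable. Choose the vectors $f_v$ of the leaves successively in it, each small and orthogonal to its predecessors. By (1), all pairs of variables are independent. Including the means, the dimension is at least
$$m+w+m(2^w-w-1)-\tfrac12m(m-1)\ \ge\ m\,(2^w-w-m/2).$$
Dividing by the number $m+w$ of variables gives at least
$$2^w-w-\frac m2-\frac{w2^w}{m}\ \ge\ 2^w-w-\frac12-\sqrt{2w2^w}\ \ge\ \rho_k+\frac12 .$$

Cover all but $O_k(1)$ of the $n$ variables by disjoint copies of this book, and make the copies independent. The resulting graph has treewidth $w$, so links can be added to make it a $w$-tree (Bodlaender, 1998). Since $F\ge d$, the common value of $F$ on rainbow $w$-trees is at least $(\rho_k+\frac12)n-O_k(1)$.

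Finally, take a single book on all $n$ variables. Give each hub variable its own block, and spread the leaves evenly over $q'=q-w$ further blocks. This is a rainbow $w$-tree. Its family of leaves has $\alpha_p\le4^w$ and $\beta_p\le2^w\lceil n/q'\rceil$. By Theorem 7,
$$d\le n\,(1+2^w/q')+O_k(1).$$
The claim follows for large $n$. □

The leaves of the last book need not be vacuous. If $q'\le2^w-w-1$, each block can be assigned its own product of hub variables. The model then contains distributions in which every leaf depends on the hub.

**Corollary 10.** *For $k\ge6$, the best factor of a crux-local count lies between $\rho_k$ and $2^{k-1}$. On partitions into at most $q\ge2k$ blocks, it lies between $\min\{q,2^k\}/20$ and $\min\{4q,2^{k-1}\}$.*

**Proof:** The upper bounds are Corollary 8. For the first lower bound, let $q\to\infty$ in Theorem 9. For the second, use $\rho_k\ge2^{k-1}/5$ and $q-k+1\ge q/2$. □

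### 6.2. Counts of high order

One might try to detect competition by adding correction terms for pairs of clusters, triples of clusters, and so on. The next theorem rules this out even when the terms are very large.

**Theorem 11.** *For every $k\ge5$ there is $c_k>0$ such that the following holds for all sufficiently large $n$. Let each variable be its own block, and let $F$ be a count of order $r\le c_kn^{1/4}$. Then $F>2^{k-4}d$ on some $(k-1)$-tree.*

**Proof:** Start with a complete set $C$ of $k-1$ variables, and fix $C'\subset C$ of size $k-2$. Put $\ell=\lfloor(n-k+1)/2\rfloor$. Take $\ell$ *posts*, each with parent set $C$. Take $\ell$ *leaves*, each of which will have parent set $C'\cup\{p\}$ for some post $p$. If one variable is left over, give it parent set $C$. Every such graph is a $(k-1)$-tree. Suppose that $F\le2^{k-4}d$ on all of them.

For an integer $1\le h\le\ell$, choose $h$ posts uniformly at random. Attach each leaf independently to a uniformly random chosen post. Write $E_h$ for expectation in this experiment.

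We claim that $E_hF$ is a polynomial of degree at most $r$ in $1/h$. Let $Y_{vp}$ indicate that leaf $v$ is attached to post $p$. Each term $\varphi_A(G[A])$ is a linear combination of products of these indicators, taken over distinct leaves in $A$. A product over $j\le r$ leaves, involving $i\le j$ distinct posts, has expectation
$$\frac{h(h-1)\cdots(h-i+1)}{\ell(\ell-1)\cdots(\ell-i+1)}\;h^{-j}.$$
This proves the claim. Hence there is a polynomial $\psi$ of degree at most $r$ with
$$\psi(\ell/h)=\frac{E_hF}{2^{k-4}n}.$$

Let $h=\ell$. The expected number of posts with a leaf is at least $(1-1/e)\ell>0.63\,\ell$. Apply Lemma 5 with one active leaf at each such post. Each contributes $2^{k-2}-1$, so $E_\ell\,d\ge0.63\cdot2^{k-2}\ell$. Since $F\ge d$ and $\ell/n\to1/2$, we get
$$\psi(1)\ge1.25\tag{7}$$
for large $n$.

Now let $h\le\ell/M$, where $M=100\cdot4^k$. There are at most $h+k$ nonempty families. Since blocks are singletons, each has $\alpha_p+\beta_p\le2\cdot4^k$. Theorem 7 gives $d\le n+2\cdot4^k(h+k)\le1.02\,n$ for large $n$. By our supposition,
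$$0\le\psi(\ell/h)\le1.02 .\tag{8}$$

The points $\ell/h$ with $\sqrt\ell\le h\le\ell/M$ have consecutive distances at most $1$. For large $\ell$, the smallest is at most $M+1$ and the largest is at least $\sqrt\ell-1$. Every point of $J=[1,\sqrt\ell\,]$ is therefore within distance $M$ of one of them.

Let $\Lambda=\max_J|\psi|$. Markov's inequality for polynomials gives $|\psi'|\le2r^2\Lambda/(\sqrt\ell-1)$ on $J$. With (8), this yields
$$\Lambda\le1.02+\frac{2Mr^2}{\sqrt\ell-1}\,\Lambda .$$
Choose $c_k$ so that the fraction is at most $0.1$. Then $\Lambda<1.14$, contradicting (7). □

## 7. Lower bound for arbitrary lists of independent pairs

Let $I$ be any graph on a subset of $V$. Let $d(G,I)$ be the dimension of the distributions that factorize over $G$ and make the endpoints of each link of $I$ independent. Definition 1 is the case in which $I$ is a complete multipartite graph on $V$. Inequality (2) still holds. We show that polynomial time can improve on it by at most a constant factor, unless P = NP.

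We use the following consequence of the 2-to-2 games theorem (Khot, Minzer, & Safra, 2017, 2023; Dinur et al., 2018). For every $\varepsilon>0$, it is NP-hard to distinguish graphs on $m$ vertices that have an independent set of size at least $(1-1/\sqrt2-\varepsilon)m$ from those with none larger than $\varepsilon m$.

**Theorem 12.** *Fix $k\ge3$. Unless P = NP, no polynomial-time algorithm computes a number between $d(G,I)$ and $2^{k-3}d(G,I)$ for all lists $I$ and all books $G$ with clusters of size $k$.*

**Proof:** Put $w=k-1$. Given a graph $I$ on $m$ vertices, let $G$ be the book whose hub has $w$ new variables and whose leaves are the vertices of $I$. By (1), the constraints say that $f_u\perp f_v$ for each link $uv$ of $I$. Fix $\varepsilon<0.002$ with $2^w3^{2^w}\varepsilon\le0.05$. We may assume $m\ge20\cdot2^w$.

Suppose $I$ has an independent set of size at least $0.29\,m$. Leave $f_v$ free on that set, and put $f_v=0$ elsewhere. Including the means gives $d\ge0.29\cdot2^wm$.

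Suppose instead that no independent set is larger than $\varepsilon m$. In any distribution of the model, express the vectors $f_v$ in an orthonormal basis. Group the nonzero vectors by their coordinate signs in $\{-,0,+\}$. Two vectors in one group have positive inner product, so each group is independent in $I$. Thus at most $3^{2^w}\varepsilon m$ vectors are nonzero. Counting the hub law, the leaf means and these vectors,
$$d\le2^w+m+2^w3^{2^w}\varepsilon m\le1.1\,m .$$

The algorithm would return at least $0.29\cdot2^wm$ in the first case and at most $0.275\cdot2^wm$ in the second. It would therefore distinguish them. □

## 8. Related work

Hu and Xiang (1997) describe partial and embedded PI models through partitions. Xiang and Lee (2006) introduce crux and raise the question of tighter counts. The closest work on that question is by Xiang, Lee, and Cercone (2003) and Lee and Xiang (2007), who count the parameters of full PI models and of certain partial ones.

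Boege, Petrović, and Sturmfels (2022) give an exact dimension formula for marginal independence models specified by a simplicial complex. Their models have no additional factorization over a graph. The competition in Section 3 arises from imposing both kinds of constraint. For latent tree models, Zhang and Kočka (2004) reduce the dimension to that of smaller latent class models. Makowski (2024) proves that implication between conditional independence statements is co-NEXPTIME-hard for binary variables. We know of no earlier approximation bounds for $d(G,\pi)$ beyond the trivial factor in (2).

Several techniques used here are borrowed. Choosing vectors successively under orthogonality constraints goes back to Lovász, Saks, and Schrijver (1989). Coloring an orthogonal representation by sign patterns is folklore. The averaging in Theorem 11, which produces a polynomial to which Markov's inequality is applied, follows the method developed for the collision problem (Aaronson & Shi, 2004).

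## 9. Conclusion

For binary PI models given by a partition, every crux-local count has asymptotically the same worst-case factor as the standard count, or a worse one. An exponential loss persists for sums of terms over up to $c_kn^{1/4}$ variables. The family count avoids this loss on $(k-1)$-trees by recording when siblings have exhausted the directions available to them. For arbitrary lists of independent pairs, no polynomial-time count avoids it unless P = NP.

The constants in Theorem 7 have not been optimized. On chordal graphs of unbounded gap we obtain only the factor $O(2^{k/2})$. Whether a constant factor can be achieved efficiently on all chordal graphs with a partition remains open.
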